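# On the Best Accuracy Attainable by Closed-Form Similarity Functions for Gauss Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic retrieval ranks Gauss mixtures by their Kullback–Leibler (KL) divergence from a query, and practical systems replace the divergence by a closed-form expression. We ask how close to the true nearest neighbor such an expression can be guaranteed to come. The answer does not depend on the dimension. For mixtures of $C$ components with weights at least $C^{-C}$, we show that 1) an explicit formula always retrieves an entry whose divergence is within a factor $\exp(O(C\log C))$ of the smallest, for arbitrary means and covariances, and 2) a factor $\exp(C^{1-\epsilon})$ is NP-hard to attain for every $\epsilon>0$, even with nearly uniform weights. The first result rests on a nearly sharp bound on the cancellation possible among Gaussian densities.

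**Index Terms**—Asymptotic likelihood approximation, Gauss mixture, hardness of approximation, heat equation, Kullback–Leibler divergence, probabilistic retrieval.

## I. Introduction

When images are described by probability densities, the retrieval rule of smallest error probability selects, in the limit of large queries, the database density nearest to the query in KL divergence. Gauss mixtures (GMs) are attractive densities for this purpose, but no closed form is available for the divergence between them. Vasconcelos [22] proposed the asymptotic likelihood approximation (ALA), which matches each query component to one database component. He showed that it is exact in the absence of overlap, and gave experimental evidence that this condition nearly holds for high-dimensional image features.

This leaves open what can be guaranteed when nothing is known about overlap. Retrieval needs only a good neighbor, so we put the question as follows. *Is there a closed-form similarity function that always retrieves an approximate nearest neighbor, and what is the best approximation factor that such a function can have?*

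The difficulty is cancellation. Two mixtures can have almost the same density although no component of one resembles a component of the other to comparable accuracy. A formula must detect this at every scale, for covariances of any shape and in any dimension.

We obtain two results. The first is a formula whose approximation factor depends only on the number of components and on the smallest weight. For diagonal covariances its cost is of the same order as that of the ALA. The second shows that the dependence on the number of components is essentially the best possible for any polynomial-time rule, unless P = NP.

Section II states the problem and reviews earlier work. Section III bounds the cancellation among Gaussians. The formula is introduced in Section IV and the lower bound is given in Section V. Proofs are collected in the appendices.

## II. Retrieval With Gauss Mixtures

Let $\mathcal G(x,\mu,\Sigma)$ be the Gaussian density on $\mathbb R^n$ with mean $\mu$ and positive definite covariance $\Sigma$. Let $\mathcal M(C,w)$ be the class of GMs, in any dimension, that have at most $C$ components and all weights at least $w$. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

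*Definition 1:* A retrieval rule has *distortion* at most $A$ on a class if, for every query $P$ and database $P_1,\dots,P_M$ of a common dimension in that class, it returns an index $i$ with

$$\mathrm{KL}(P\|P_i)\le A\,\min_l \mathrm{KL}(P\|P_l).$$

### A. Closed-Form Approximations

The best known closed forms are the ALA, the matching approximation of Goldberger, Gordon, and Greenspan [11], and the variational approximation of Hershey and Olsen [12]. All three have infinite distortion. Take

$$P=P_1=\tfrac12\mathcal G(x,-1,1)+\tfrac12\mathcal G(x,1,1),\qquad P_2=\mathcal G(x,0,1).$$

The first two rules prefer $P_2$ to the query itself by the margin $\log 2-\frac12$. The third does so by the margin $\log\frac{2}{1+e^{-2}}-\frac12>0$. Appending standard Gaussian coordinates reproduces the example in any dimension. Guaranteed bounds such as those of Nielsen and Sun [20] control additive error, and so do not bound the distortion.

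### B. Multiplicative Bounds

Devroye, Mehrabian, and Reddad [7] give constant-factor closed forms for the $L^1$ distance between single Gaussians. Davies *et al.* [6] treat equally weighted two-component mixtures with a shared covariance.

The closest result to ours is that of Doss, Wu, Yang, and Zhou [8]. For identity covariances and means in a fixed ball, they show that the KL divergence agrees with a squared distance between moment tensors up to a factor $\exp(O(C^2))$, with no condition on the weights. For bounded location mixtures, Lee and Ma [17] compare the KL, $\chi^2$, and squared Hellinger divergences with constants free of $n$ and $C$, but do not evaluate them.

For unequal covariances, Bakshi *et al.* [2] prove dimension-free identifiability bounds of Hölder type, whereas a multiplicative approximation needs a linear bound. Nguyen, Le, Rinaldo, and Ho [19] obtain sharp separation exponents in fixed dimension and on compact parameter sets, with constants that depend on both. The bounds below are linear, are uniform over all means, covariances, and dimensions, and have a nearly optimal dependence on $C$.

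## III. Cancellation Between Gaussian Components

Fix $m\ge2$. A *combination* is a sum $f=\sum_j a_jG_j$ of at most $m$ Gaussian densities with real coefficients. For a set $J$ of indices, write $f_J=\sum_{j\in J}a_jG_j$. Our aim is to show that $f$ cannot be much smaller than $f_J$ when $J$ is even slightly separated from the other components.

### A. Scalar Features

In this subsection $G_j=\mathcal G(x,\mu_j,s_j)$ is univariate, with variance $s_j$. The first lemma says that cancellation cannot move the mass of a combination far from its means.

*Lemma 1:* If all $s_j\le s$, then for every $R>0$

$$\int_{\min_j|x-\mu_j|>R}|f|\;\le\;9m\,e^{-R^2/(256m^2s)}\,\|f\|_1 .$$

*Proof:* Appendix II.

The second allows us to discard all narrow components and sharpen the remaining ones.

*Lemma 2:* Let $t,\eta>0$ and suppose that no $s_j$ lies in $[t,t+\eta)$. Then

$$\Big\|\sum_{s_j>t}a_j\,\mathcal G(\cdot,\mu_j,s_j-t)\Big\|_1\le\big(m(1+t/\eta)\big)^{cm}\|f\|_1 .$$

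*Proof:* Appendix III.

Both proofs test $f$ against a step function whose heat flow has a double zero at the point $(\mu_j,s_j)$ of each unwanted component. Each double zero removes one component and uses up two sign changes. Because all unwanted components are removed at once, the exponent is linear in $m$. Counting zeros along the heat flow is familiar for GMs from [15], and step functions with prescribed orthogonality are a standard device in the theory of widths [21].

*Lemma 3:* Let $0<\rho\le1/4$ and $0<\Delta\le1$. Suppose that for all $j\in J$ and $l\notin J$

$$|\mu_j|+|s_j-1|\le\rho,\qquad |\mu_j-\mu_l|+|s_j-s_l|\ge\Delta .$$

Then

$$\|f_J\|_1\le(m/\Delta)^{cm}\|f\|_1, \tag{1}$$

and for all complex $z$

$$\Big|\sum_{j\in J}a_je^{\mu_jz+(s_j-1)z^2/2}\Big|\le(m/\rho)^{cm}\,e^{cm^2\rho|z|^2}\,\|f_J\|_1 . \tag{2}$$

*Proof:* Appendix IV.

### B. Reduction of the Dimension

Passing from $\mathbb R^n$ to a line by projection costs powers of $n$. With unequal covariances, one cannot first restrict to the span of the means. The following lemma takes the place of that restriction.

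*Lemma 4:* Let $G_1,\dots,G_m$ be Gaussian densities on $\mathbb R^n$. Let $\Phi_1,\dots,\Phi_L$ be continuous on $(0,\infty)^m$ and homogeneous of degree one, with $|\Phi_l(G_1(x),\dots,G_m(x))|\le Be^{-b|x|^2}$ for some $B,b>0$. Then there are Gaussian densities $G_1',\dots,G_m'$ in dimension at most $m-1+L$ such that

$$\int\Phi_l(G_1',\dots,G_m')=\int\Phi_l(G_1,\dots,G_m),\qquad l=1,\dots,L .$$

*Proof:* Appendix V.

This is a Gaussian counterpart of localization with several constraints [10]. The variation used in its proof is one step of Eldan's stochastic localization, steered so as to preserve constraints as in [9], [16].

### C. Clusters

Let $H(G,G')=(1-\int\sqrt{GG'})^{1/2}$ be the Hellinger distance. It is affine invariant. If $G$ is standard and $G'$ has mean $\mu$ and covariance $\Sigma=\mathrm{diag}(\lambda_i)$, then

$$-\log(1-H^2)=\sum_i\Big[\frac{\mu_i^2}{4(1+\lambda_i)}+\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\Big].$$

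Hence, for $G$ standard and any $\Sigma$,

$$c^{-1}\min(1,r)\le H(G,G')\le cr,\qquad r=|\mu|+\|\Sigma-I\|_F . \tag{3}$$

*Definition 2:* Put $\delta=\delta_0m^{-9}$, where $\delta_0$ is a sufficiently small absolute constant. A *clustering* is a partition of the components such that $H>\delta$ between members of different clusters and $H\le2m\delta$ within each cluster.

For example, one may link all pairs with $H\le\delta$ and take connected components.

*Theorem 1:* For every combination $f$ in any dimension, every cluster $J$, and every $k\in J$,

$$\|f_J\|_1^2\le\int\frac{f_J^2}{G_k}\le m^{cm}\,\|f\|_1^2 . \tag{4}$$

*Proof:* Appendix VI.

The exponent is optimal up to a factor $\log m$. Indeed, $x^{m-1}\mathcal G(x,0,1)$ is a limit of combinations of $m$ coalescing translates, and for it the ratio $\int (f^2/G_k)\big/\|f\|_1^2$ has order $2^m$.

The middle term of (4) is available in closed form. It equals $\sum_{i,j\in J}a_ia_jK_k(i,j)$, where

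$$K_k(i,j)=\int\frac{G_iG_j}{G_k}=\sqrt{\frac{|\Sigma_k|}{|\Sigma_i||\Sigma_j||\Lambda|}}\;\exp\frac{\nu^T\Lambda^{-1}\nu-e_i-e_j+e_k}{2},$$

$$\Lambda=\Sigma_i^{-1}+\Sigma_j^{-1}-\Sigma_k^{-1},\qquad \nu=\Sigma_i^{-1}\mu_i+\Sigma_j^{-1}\mu_j-\Sigma_k^{-1}\mu_k,\qquad e_i=\mu_i^T\Sigma_i^{-1}\mu_i .$$

By (3), $\Lambda$ is positive definite within a cluster.

Summed over all clusters, these terms lie between $\|f\|_1^2/m$ and $m^{cm}\|f\|_1^2$. We therefore already have a closed form, accurate to a factor $m^{cm}$, for the $L^1$ distance between two arbitrary GMs. It needs no condition on the weights.

## IV. The Clustered Divergence Approximation

Theorem 1 shows that all extreme cancellation takes place inside clusters, where it can be computed. A matching rule like the ALA is adequate for what remains.

*Definition 3:* Given GMs $P$ and $Q$, list their components together as $G_1,\dots,G_m$. Let $a_j$ be the weight of $G_j$ if it comes from $P$, and minus its weight if it comes from $Q$. Take a clustering of the list. Call a cluster $J$ *matched* if it contains a component of $Q$, and let $k(J)$ index one such component. The *clustered divergence approximation* (CDA) is

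$$\mathrm{CDA}(P\|Q)=\sum_{J\text{ matched}}\ \sum_{i,j\in J}a_ia_jK_{k(J)}(i,j)\;+\sum_{J\text{ unmatched}}\ \sum_{j\in J}a_j\min_{k:\,a_k<0}\mathrm{KL}(G_j\|G_k). \tag{5}$$

Evaluation takes $O(C^2n^3)$ elementary operations, or $O(C^2n)$ for diagonal covariances.

*Theorem 2:* For all $P,Q\in\mathcal M(C,w)$ of the same dimension,

$$\Big(\frac{w}{2C}\Big)^{c}\,\mathrm{KL}(P\|Q)\le\mathrm{CDA}(P\|Q)\le\frac{(2C)^{cC}}{w^2}\,\mathrm{KL}(P\|Q). \tag{6}$$

Consequently, retrieval by the smallest CDA has distortion at most $(2C)^{cC}w^{-c}$. For rational parameters, the CDA can be computed to within a factor of two in time polynomial in the input length.

*Proof:* Appendix VII.

For $C\ge2$ and $w\ge C^{-C}$, the distortion is $\exp(O(C\log C))$. No separation, boundedness, or conditioning of the components is assumed.

## V. The Limit of Efficient Retrieval

An exponential factor may look like a defect of the formula. The next result shows that it belongs to the problem.

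*Theorem 3:* Let $0<\epsilon<1$. Unless P = NP, no polynomial-time retrieval rule has distortion $\exp(C^{1-\epsilon})$ for all large $C$. This holds even when

1. the database has two entries;
2. the query and both entries have the same $C$ components, with zero means and covariance eigenvalues in $[1/2,4]$;
3. all weights lie in $[1/(2C),\,3/(2C)]$.

*Proof:* Appendix VIII.

The reduction uses cancellation to move the difference of two mixtures far into the tails. There the divergence is governed by the maximum of a norm over a polytope, a problem known to be hard [3].

## VI. Conclusion

Assuming P ≠ NP, the best distortion of efficient retrieval on $\mathcal M(C,C^{-C})$ is $\exp(C^{1+o(1)})$, and a closed form attains it. The accuracy that can be guaranteed is thus set by the number of components, whatever the dimension.

These are worst-case results. The constants in (6) are large, and we do not claim that the CDA outperforms the ALA on image data. The instances of Theorem 3 have very small divergences, so the theorem does not preclude good additive estimates. We have not determined whether the factor $\log C$ in the exponent can be removed, nor the best dependence on $w$.

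## Appendix I. Auxiliary Results

We use five published facts. Below, $Z$ is a standard Gaussian variable or vector, and $\mathrm{He}_k$ are the monic Hermite polynomials orthogonal under its law.

- **F1** [15]. A univariate combination of $k$ Gaussians has at most $2k-2$ sign changes. (The result is stated there for distinct variances. Sign changes persist under perturbation.)
- **F2** [13]. Given $D$ integrable functions on $\mathbb R$, some $\sigma:\mathbb R\to\{\pm1\}$ with at most $D$ jumps is orthogonal to all of them.
- **F3** [4]. If $\mathcal B\subset\mathbb R^n$ is a convex body, $E\subset\mathcal B$ has positive volume, and $\deg p\le r$, then $\sup_{\mathcal B}|p|\le(4n|\mathcal B|/|E|)^r\sup_E|p|$.
- **F4** [5]. If $\deg p\le2$, then $\Pr(|p(Z)|\le y)\le c\,(y/\|p(Z)\|_2)^{1/2}$.
- **F5** [14]. If $\deg p\le r$, then $\|p(Z)\|_4\le3^{r/2}\|p(Z)\|_2$. By Hölder's inequality, $\|p(Z)\|_1\ge3^{-r}\|p(Z)\|_2$.

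Let $h$ be a nowhere vanishing step function with finitely many jumps. Its *heat flow* is $\psi(x,t)=\int h(y)\mathcal G(y,x,t)\,dy$. For a univariate combination,

$$\int fh=\sum_ja_j\psi(\mu_j,s_j). \tag{7}$$

A *node* is a point with $t>0$ at which $\psi=\partial_x\psi=0$. The next lemma is a form of Sturm's theorem (see [1]). We include the argument.

*Lemma 5:* Let $I$ be either $\mathbb R$, or a compact interval at whose endpoints $h$ is continuous and $\psi$ is nonzero for all times in $(0,t]$. Suppose $h$ has $D$ sign changes in $I$ and $\psi$ has at least $k$ nodes in $I\times(0,t)$. Then $\psi(\cdot,t)$ has at most $D-2k$ zeros in $I$, counted with multiplicity. In particular, $D\ge2k$.

*Proof:* At small times, $\psi$ is close to $h$ away from the jumps. Near each jump it is, after rescaling, $C^1$-close to a strictly monotone Gaussian profile. So it starts with exactly $D$ zeros in $I$, all simple. Zeros cannot enter through an endpoint. They cannot come from infinity either, because $h$ is a nonzero constant near $\pm\infty$.

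Suppose the entire function $\psi(\cdot,t_0)$ has a zero of order $r$ at $x_0\in I$. By the heat equation, $|\tau|^{-r/2}\psi(x_0+y\sqrt{|\tau|},t_0+\tau)$ converges, locally uniformly in complex $y$, to a nonzero multiple of $\mathrm{He}_r(y)$ as $\tau\uparrow0$ and of $\mathrm{He}_r(iy)$ as $\tau\downarrow0$. The roots of $\mathrm{He}_r$ are real and simple. By Hurwitz's theorem and conjugate symmetry, there are $r$ real zeros near $x_0$ just before $t_0$, and $r\bmod2$ just after. Thus the count never increases, and it drops by at least two at each node. □

*Lemma 6:* Let $\psi$ be the heat flow of a function $\sigma:\mathbb R\to\{\pm1\}$ with at most $2m$ jumps, and let $0<\varepsilon\le1$. For a sufficiently large $c$, the set $E=\{x:|\psi(x,t)|\le(\varepsilon/m)^{cm}\}$ has measure at most $\varepsilon\sqrt t$.

*Proof:* Scale to $t=1$ and suppose $|E|>\varepsilon$. At distance at least $2$ from the jumps we have $|\psi|>1/2$, so $8m$ unit intervals cover $E$. One of them, $I$, contains $K=20m$ points of $E$ with mutual distances at least $d=\varepsilon/(8mK)$. Let $p$ be the polynomial of degree less than $K$ that interpolates $\psi$ at these points. For $k\le2m$, Lagrange's formula gives on $I$

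$$|p^{(k)}|\le K^{k+1}d^{-K}(\varepsilon/m)^{cm}\le2^{-K}.$$

Since $\psi^{(k)}(x)=\mathbb E[\sigma(x+Z)\mathrm{He}_k(Z)]$, we have $|\psi^{(K)}|\le\sqrt{K!}$. By Rolle's theorem, $\psi^{(k)}-p^{(k)}$ has $K-k$ zeros in $I$. The interpolation error formula then gives on $I$

$$|\psi^{(k)}-p^{(k)}|\le\frac{\sqrt{K!}}{(K-k)!}\le\frac{K^{K/10}}{\sqrt{K!}}\le(\sqrt e\,K^{-2/5})^K\le2^{-K}.$$

Fix $x\in I$. Choose a polynomial $\pi$ of degree at most $2m$ with $\|\pi(Z)\|_2=1$ and $\sigma(x+\cdot)\,\pi\ge0$. Expanding $\pi$ in Hermite polynomials,

$$\|\pi(Z)\|_1=\mathbb E[\sigma(x+Z)\pi(Z)]\le\sqrt{2m+1}\;2^{1-20m}<9^{-m}.$$

This contradicts F5. □

## Appendix II. Proof of Lemma 1

Scale to $s=1$ and merge equal components, leaving $m'\le m$ of them. Put $r=R/(8m)$ and $\varepsilon=3e^{-r^2/4}$. We may assume $\varepsilon\le1$. By F1, the domain of integration splits into at most $3m$ intervals on which $f$ has constant sign. Let $I$ be one of them. It suffices to show that $\int_I|f|\le\varepsilon\|f\|_1$.

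Let $\omega$ equal $1$ on $I$ and $\varepsilon$ elsewhere. By F2, there is a sign function $\sigma$ with at most $2m'$ jumps such that the heat flow $\psi$ of $h=\sigma\omega$ has a node at each $(\mu_j,s_j)$.

Surround each of the at most $2m+2$ jumps of $h$ by a closed interval of radius $r$. The connected pieces of the union have length at most $8mr$. If $x$ is at distance at least $r$ from all jumps and $t\le2$, then

$$|\psi(x,t)-h(x)|\le2e^{-r^2/4}<|h(x)|,$$

so $\psi(x,t)\neq0$. Hence every $\mu_j$ lies in a piece, and Lemma 5 applies to each piece with $t=2$.

A piece that contains $k$ of the prescribed nodes therefore contains at least $2k$ jumps of $\sigma$. This accounts for all $2m'$ jumps, so each of them lies within $8mr=R$ of a mean. Thus $\sigma$ is constant on $I$. By (7), $\int fh=0$, and so $\int_I|f|\le\varepsilon\|f\|_1$. □

## Appendix III. Proof of Lemma 2

Let $u$ be the function whose norm is to be bounded. We may assume that $u\ne0$ and that the components are distinct.

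*Step 1.* We show that

$$\|u\|_1\le2(m/\varepsilon)^{cm}\|f\|_1,\qquad\varepsilon=\min\Big(1,\frac{\|u\|_1}{2\sqrt t\,\|u\|_\infty}\Big). \tag{8}$$

Suppose $k$ components have $s_j<t$, and let $y_1,\dots,y_d$ be the sign changes of $u$. By F1, $2k+d\le2m$. By F2, there is a sign function $\sigma$ with at most $2k+d$ jumps whose heat flow $\psi$ has nodes at those $k$ points $(\mu_j,s_j)$ and vanishes at every $(y_i,t)$.

By Lemma 5, the $y_i$ are the only zeros of $\psi(\cdot,t)$, and they are simple. So $u\,\psi(\cdot,t)$ has constant sign. Using (7), the semigroup property, and Lemma 6,

$$\|f\|_1\ge\Big|\int f\sigma\Big|=\int|u(x)||\psi(x,t)|\,dx\ge(\varepsilon/m)^{cm}\big(\|u\|_1-\varepsilon\sqrt t\,\|u\|_\infty\big).$$

This proves (8).

*Step 2.* We bound $\|u\|_\infty/\|u\|_1$. Let $s\ge\eta$ be the smallest variance in $u$. For $0<\tau\le s$, form $u_\tau$ by subtracting $s-\tau$ from every variance of $u$, and set

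$$L=\sup_{0<\tau\le s}\frac{\sqrt\tau\,\|u_\tau\|_\infty}{\|u_\tau\|_1}.$$

This is finite, because the numerator is at most $\sum|a_j|$ and the denominator is at least $\|u\|_1$.

Apply (8) with $u_\tau$ in place of $f$ and $\tau/2$ in place of $t$. It gives $\|u_{\tau/2}\|_1\le e^N\|u_\tau\|_1$, where $N=cm\log(m(2+L))$. The Fourier transform therefore satisfies

$$|\hat u_\tau(\xi)|\le\min\big(1,e^{N-\tau\xi^2/4}\big)\|u_\tau\|_1 .$$

Inversion gives $\sqrt\tau\|u_\tau\|_\infty\le c\sqrt N\|u_\tau\|_1$. Hence $L^2\le cm\log(m(2+L))$, which forces $L\le cm$.

It follows that $\varepsilon\ge\min(1,\sqrt{\eta/t}/(cm))$ in (8), and the lemma is proved. □

## Appendix IV. Proof of Lemma 3

Put $\eta=\Delta^2/(c_1m^4)$, with $c_1$ a large absolute constant. Sort all the variances and cut the list into blocks at each gap larger than $2\eta$. Consider a block $S$ that meets $J$, with extreme variances $s_-\le s_+$.

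Lemma 2 applies at $t_-=s_--\eta$ and at $t_+=s_++\eta$, both of which lie in $[1/2,2]$. Call the resulting functions $u_-$ and $u_+$. Then

$$v=u_--u_+*\mathcal G(\cdot,0,t_+-t_-)=\sum_{j\in S}a_j\mathcal G(\cdot,\mu_j,s_j-t_-)$$

satisfies $\|v\|_1\le(m/\Delta)^{cm}\|f\|_1$, and its variances are at most $2m\eta$.

Write $v=v'+v''$, where $v'$ collects the indices in $J$. Every mean of $v'$ is at distance at least $\Delta/2$ from every mean of $v''$. By Lemma 1, each of the two functions has at least three quarters of its $L^1$ norm within $\Delta/5$ of its own means. These two regions are disjoint, so $\|v\|_1\ge\frac12(\|v'\|_1+\|v''\|_1)$.

Since $f_{J\cap S}=v'*\mathcal G(\cdot,0,t_-)$, we obtain $\|f_{J\cap S}\|_1\le2\|v\|_1$. Summing over blocks proves (1).

For (2), apply Lemma 2 to $f_J$ with $t=1-2\rho$ and $\eta=\rho$. The resulting $u$ has means in $[-\rho,\rho]$, variances at most $3\rho$, and $\|u\|_1\le(m/\rho)^{cm}\|f_J\|_1$. The sum in (2) equals $e^{-\rho z^2}\int u(x)e^{zx}dx$. Integrating the tail bound of Lemma 1 gives

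$$\int|u(x)|e^{|z||x|}dx\le cm\,e^{cm^2\rho|z|^2}\|u\|_1,$$

and (2) follows. □

## Appendix V. Proof of Lemma 4

An affine change of variables makes $G_1$ standard. Let $F_1,\dots,F_d$, with $d=m-1+L$, be the functions $G_j/G_1$ for $j\ge2$ and $\Phi_l(G_1,\dots,G_m)/G_1$ for $l\le L$. Each is bounded by a multiple of $e^{(1/2-b')|x|^2}$ for some $b'>0$. On $\Theta=\{(a,S):a\in\mathbb R^n,\ 0\preceq S\preceq I\}$ define

$$h_i(a,S)=\mathbb E F_i(a+S^{1/2}Z)-\mathbb EF_i(Z).$$

These functions are continuous, by dominated convergence. For $\lambda>0$, the function

$$W(a,S)=|a|^2+2\operatorname{tr}S+\lambda\sum_ih_i(a,S)^2$$

attains its minimum on $\Theta$, and the minimum is at most $W(0,I)=2n$.

We claim that a minimizer $(a,S)$ has $\operatorname{rank}S\le d$. Suppose not, and let $V$ be the range of $S$. The $h_i$ are smooth under small changes of the mean within $a+V$ and of the covariance on $V$. Since $\dim V>d$, there is a unit vector $v\in V$ along which the derivative of every $h_i$ with respect to the mean vanishes.

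For small $\tau$, the points $(a\pm\tau v,\,S-\tau^2vv^T)$ lie in $\Theta$. By the heat equation the terms of order $\tau^2$ cancel, so

$$h_i(a\pm\tau v,\,S-\tau^2vv^T)=h_i(a,S)+O(\tau^3).$$

The average of $W$ at these two points is then $W(a,S)-\tau^2+O(\tau^3)$, a contradiction.

Now let $\lambda\to\infty$. The minimizers stay bounded and satisfy $\sum h_i^2\le2n/\lambda$. A limit point $(a,S)$ has rank at most $d$ and $h_i(a,S)=0$ for all $i$.

Let $G_1'$ be the density of $a+S^{1/2}Z$ on its affine support, and put $G_j'=G_1'G_j/G_1$ there. Each $G_j'$ is the exponential of a quadratic and has integral one, so it is a Gaussian density. Homogeneity of the $\Phi_l$ gives the required identities. If $S=0$, then $G_j(a)=G_1(a)$ for all $j$, and we take all $G_j'$ equal to the standard Gaussian on $\mathbb R$. □

## Appendix VI. Proof of Theorem 1

The first inequality is Cauchy–Schwarz. For the second, make $G_k$ standard. By (3),

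$$|\mu_j|+\|\Sigma_j-I\|_F\le\rho:=cm\delta\le1/4,\qquad j\in J. \tag{9}$$

In particular, $f_J^2/G_k$ has Gaussian decay.

*Reduction.* Apply Lemma 4 to the functions $\sqrt{z_iz_j}$ for $i<j$, to $|\sum a_jz_j|$, and to $(\sum_{J}a_jz_j)^2/z_k$. This preserves all Hellinger distances and both sides of the inequality. We may therefore assume $n\le m(m+1)/2+1\le m^2$. Make $G_k$ standard again, so that (9) holds.

*Good directions.* Let $j\in J$ and $l\notin J$. By (3) and (9), $|\mu_j-\mu_l|+\|\Sigma_j-\Sigma_l\|_F\ge\delta/c$. So one of the polynomials $(\mu_j-\mu_l)^Ty$ and $y^T(\Sigma_j-\Sigma_l)y$ reaches absolute value at least $\delta/(cm)$ on the unit ball $\mathcal B$. Call it $q_{jl}$.

By F3, for $\Delta=\delta/(cm^9)$ the set $\{|q_{jl}|\le\Delta\}$ fills at most a fraction $1/(2m^2)$ of $\mathcal B$. Hence all $|q_{jl}|$ exceed $\Delta$ on a set $E\subset\mathcal B\setminus\{0\}$ of at least half the volume.

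For $y\in E$, put $v=y/|y|$. The marginal of $f$ along $v$ is a univariate combination of norm at most $\|f\|_1$. Since $|q_{jl}(v)|\ge|q_{jl}(y)|$, it satisfies the hypotheses of Lemma 3.

*Hermite coefficients.* Expand $f_J/G_k=\sum_\alpha b_\alpha\mathrm{He}_\alpha$, so that $\int f_J^2/G_k=\sum\alpha!\,b_\alpha^2$. Integrating $f_J$ against $e^{y^Tx-|y|^2/2}$ gives

$$\sum_\alpha b_\alpha y^\alpha=\sum_{j\in J}a_j\,e^{\mu_j^Ty+y^T(\Sigma_j-I)y/2}.$$

Let $p_r$ be the homogeneous part of degree $r$. Put $A=(m^2/(\Delta\rho))^{cm}\|f\|_1$. By (1) and (2), on each good complex line $y=zv$ the series is bounded by $Ae^{cm^2\rho|z|^2}$. Thus $|p_0|\le A$. For $r\ge1$, Cauchy's estimate on $|z|^2=r/(m^2\rho)$, followed by F3, gives

$$\sup_E|p_r|\le A\Big(\frac{cm^2\rho}{r}\Big)^{r/2},\qquad\sup_{\mathcal B}|p_r|\le A\,(8n)^r\Big(\frac{cm^2\rho}{r}\Big)^{r/2}.$$

The polynomial $\sum_{|\alpha|=r}b_\alpha\mathrm{He}_\alpha$ is the orthogonal projection of $p_r$ onto the Hermite polynomials of degree $r$. Since $\mathbb E|Z|^{2r}\le(3nr)^r$,

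$$\sum_{|\alpha|=r}\alpha!\,b_\alpha^2\le\mathbb E\,p_r(Z)^2\le A^2(cn^3m^2\rho)^r\le A^2(c\delta_0)^r .$$

The last constant $c$ does not depend on $\delta_0$. Fix $\delta_0$ so that $c\delta_0\le1/2$. The sum over $r$ is then at most $2A^2\le m^{cm}\|f\|_1^2$. □

## Appendix VII. Proof of Theorem 2

Put $f=P-Q$ and $D=\mathrm{KL}(P\|Q)$, and note that $2\le m\le2C$. Let $T$ and $U$ be the two sums in (5). For a component $j$ of $P$, let $\kappa_j=\min_{k:a_k<0}\mathrm{KL}(G_j\|G_k)$.

*Left inequality.* Suppose all clusters are matched. Since $Q\ge wG_{k(J)}$ for each $J$,

$$D\le\int f^2/Q\le m\sum_J\int f_J^2/Q\le mT/w .$$

Otherwise $U\ge w\delta^2$, because $\mathrm{KL}\ge H^2$. By (9), $\kappa_j\le1$ in matched clusters. Convexity then gives

$$D\le\sum_{a_j>0}a_j\mathrm{KL}(G_j\|Q)\le U+1+\log(1/w)\le(m/w)^cU .$$

*Right inequality.* Theorem 1 and Pinsker's inequality give $T\le m^{cm}D$. This finishes the proof if all clusters are matched. An unmatched cluster $J$ has $\|f_J\|_1\ge w$, so in the remaining case the same two results give

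$$w^2\le m^{cm}D. \tag{10}$$

Fix a component $j$ of $P$ with $\kappa_j>0$, and let $X\sim G_j$. For each component $k$ of $Q$, the variable $\ell_k=\log(G_j/G_k)(X)$ is a quadratic polynomial in $X$ with mean at least $\kappa_j$. Put $y=\kappa_j/(cm^2)$. By F4, $\Pr(|\ell_k|\le y)\le1/(4m)$. Also $\Pr(\ell_k\le-y)\le e^{-y}$, since $\mathbb Ee^{-\ell_k}=1$.

If $y\ge\log4m$, then with probability at least $1/2$ all the $\ell_k$ exceed $y$, and so does $\log(G_j/Q)(X)$. The negative part of this last variable has mean at most one. Hence $\mathrm{KL}(G_j\|Q)\ge y/2-1$. Whether or not $y\ge\log 4m$, we conclude that

$$\kappa_j\le cm^3\big(1+\mathrm{KL}(G_j\|Q)\big).$$

Moreover,

$$\sum_{a_j>0}a_j\mathrm{KL}(G_j\|Q)=D+\sum_{a_j>0}a_j\mathrm{KL}(G_j\|P)\le D+\log m .$$

Therefore $U\le cm^4(1+D)$, which is at most $m^{cm}w^{-2}D$ by (10). This proves (6). Applying (6) to the retrieved entry and to the best entry gives the bound on distortion.

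*Precision.* Let $N$ be the input length. Approximate values of $H$ suffice to link every pair with $H\le\delta$ and no pair with $H>2\delta$. The connected components then form a clustering. Each minimum in $U$ is at least $\delta^2$.

For a term of $T$, first merge identical components of $f_J$. If all coefficients cancel, the term is zero. Otherwise some coefficient has $|a_j|\ge2^{-N^c}$. After $G_j$ is made standard, the parameters of the other components differ from its parameters by at least $2^{-N^c}$. Choose a direction by F3 as in Appendix VI, and apply (1) to the marginal of $f_J$ and the singleton $\{j\}$. This gives $\|f_J\|_1\ge2^{-N^c}$.

By (4), every nonzero cluster term is thus at least $2^{-N^c}$. It is enough to evaluate the elementary functions in (5) to polynomially many bits. □

## Appendix VIII. Proof of Theorem 3

It is NP-complete to decide whether a family of three-element subsets of $\{1,\dots,n\}$ has a two-coloring with no monochromatic member [18]. By adding unused elements, assume that $n$ is even and large.

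*A gap on the sphere.* Let $b_1,\dots,b_L$, with $L\le n^3$, be one half of the indicator vectors of the singletons and of the triples. Put $\beta(x)=\max_l(b_l^Tx)^2$.

A proper coloring $x\in\{\pm1\}^n$ has $\beta(x)=1/4$. So in the colorable case, $\beta$ takes the value $1/(4n)$ on the unit sphere.

Suppose there is no proper coloring and $\beta(x)=1/4$. Then all $|x_i|\le1$, and some triple has entries of one weak sign, whose absolute values therefore sum to at most $1$. Hence $|x|^2\le n-2$. So in this case $\beta\ge1/(4n-8)$ on the unit sphere.

*The components.* Fix an integer $k\ge4$ with $2/k<\epsilon$. Set

$$d=n^k,\qquad D=2d+n/2,\qquad\eta=1/(dD),\qquad C=2(d+1+L)\le6d .$$

Let $\gamma_i$, for $0\le i\le d$, be the centered Gaussian of covariance $I/(1+i\eta)$. Let $M$ be the uniform mixture of these and of the $L$ centered Gaussians of covariance $(I-b_lb_l^T)^{-1}$. Since $|b_l|^2\le3/4$ and $\eta dn\le1$,

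$$C^{-1}e^{\beta/2}\le M/\gamma_0\le2e^{\beta/2}. \tag{11}$$

Define

$$g=\gamma_0\,\big(1-e^{-\eta|x|^2/2}\big)^d=\sum_{i=0}^d(-1)^i\binom di(1+i\eta)^{-n/2}\gamma_i,\qquad Y=\int g^2/M .$$

The coefficients of $g$ are rational and at most $2^d$ in absolute value.

*Estimating $Y$.* Use (11), the bounds $ze^{-z/2}\le1-e^{-z}\le z$ for $z\ge0$, and polar coordinates. With $\theta$ uniform on the sphere, this gives

$$\frac{\zeta A}{2e}\le Y\le C\zeta A,\qquad A=\mathbb E(1+\beta(\theta))^{-D},\qquad\zeta=\frac{\eta^{2d}\,\Gamma(D)}{\Gamma(n/2)}\le1 .$$

The function $\beta$ is $2$-Lipschitz on the sphere, and a cap of radius $1/D$ has probability at least $(3D)^{-n}$. Hence

$$A\ge e^{-2}(3D)^{-n}\Big(1+\frac1{4n}\Big)^{-D}\ \text{ if colorable},\qquad A\le\Big(1+\frac1{4n-8}\Big)^{-D}\ \text{ otherwise}.$$

Let $Y_0=\zeta\,(1+1/(4n-4))^{-D}$, a rational number of polynomial length. For large $n$,

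$$\log\frac Y{Y_0}\ge\frac d{cn^2}\ \text{ if colorable},\qquad\log\frac Y{Y_0}\le-\frac d{cn^2}\ \text{ otherwise}. \tag{12}$$

*The retrieval problem.* On one further coordinate, let $R_\pm=\frac12[\mathcal G(\cdot,0,1)\pm\mathcal G(\cdot,0,2)]$. Put $a=2^{-d}/C$, and let $a'$ be a power of two with $a^2Y_0/4\le a'^2\le a^2Y_0$. Take

$$P=M\otimes R_+,\qquad P_1=P+a\,g\otimes R_-,\qquad P_2=P+a'M\otimes R_- .$$

Since $\int R_-=0$, these are GMs. They satisfy conditions 2 and 3 of the theorem and can be written down in polynomial time.

We have $|P_i-P|\le P/2$, and $z^2/3\le z-\log(1+z)\le z^2$ for $|z|\le1/2$. So $\mathrm{KL}(P\|P_i)$ lies between one third of $\int(P_i-P)^2/P$ and that integral. The two integrals equal $a^2Y\int R_-^2/R_+$ and $a'^2\int R_-^2/R_+$. Thus $\mathrm{KL}(P\|P_1)/\mathrm{KL}(P\|P_2)$ is within a factor $12$ of $Y/Y_0$.

Finally, $d/n^2=d^{1-2/k}$ grows faster than $C^{1-\epsilon}$. By (12), a rule of distortion $\exp(C^{1-\epsilon})$ returns $P_2$ exactly when the family is colorable. □

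## References

[1] S. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, 1988.

[2] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala, "Robustly learning mixtures of $k$ arbitrary Gaussians," arXiv:2012.02119.

[3] H. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen, "Computational complexity of norm-maximization," *Combinatorica*, vol. 10, 1990.

[4] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[5] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[6] S. Davies, A. Mazumdar, S. Pal, and C. Rashtchian, "Lower bounds on the total variation distance between mixtures of two Gaussians," arXiv:2109.01064.

[7] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

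[8] N. Doss, Y. Wu, P. Yang, and H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

[9] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," arXiv:2007.08200.

[10] M. Fradelizi and O. Guédon, "A generalized localization theorem and geometric inequalities for convex bodies," *Adv. Math.*, vol. 204, 2006.

[11] J. Goldberger, S. Gordon, and H. Greenspan, "An efficient image similarity measure based on approximations of KL-divergence between two Gaussian mixtures," in *Proc. ICCV*, 2003.

[12] J. Hershey and P. Olsen, "Approximating the Kullback Leibler divergence between Gaussian mixture models," in *Proc. ICASSP*, 2007.

[13] C. Hobby and J. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

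[15] A. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proc. STOC*, 2010.

[16] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," *J. Geom. Anal.*, vol. 28, 2018.

[17] J. Lee and C. Ma, "Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures," arXiv:2610.25070.

[18] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing*, 1973.

[19] H. Nguyen, D. Le, A. Rinaldo, and N. Ho, "Separation-dependent minimax rates for finite location-scale Gaussian mixtures," arXiv:2612.46005.

[20] F. Nielsen and K. Sun, "Guaranteed bounds on the Kullback–Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities," arXiv:1606.05850.

[21] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

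[22] N. Vasconcelos, "On the efficient evaluation of probabilistic similarity functions for image retrieval," *IEEE Trans. Inform. Theory*, vol. 50, 2004.
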